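# Empirical Mechanism Design without Unique Equilibria: An Exact Iterated-Logarithm Law for Semialgebraic Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vorobeychik, Kiekintveld, and Wellman proved that a mechanism parameter chosen from simulated payoffs is consistent when the parameter and strategy sets are finite and every induced game has a unique equilibrium. We remove these three restrictions for problems whose objective is a bounded semialgebraic function of the parameter and of finitely many unknown means $\beta$. For these problems we determine the best almost-sure rate at which the welfare loss can vanish, including its constant.

The space of means splits into finitely many manifolds. On each, either the loss after $n$ rounds can be made exponentially small, or its optimal upper envelope is $c(\beta)(2\log\log n/n)^{q/2}$, with $q\ge0$ rational. One rule meets these bounds at every $\beta$, given a known nonsingular noise covariance and a finite moment above the second. Under Gaussian noise, no rule improves the exponent or the constant except on a null subset of a manifold. In particular, every such problem with a finite parameter set is eventually solved exactly, whatever its equilibria. This last conclusion needs only a moment above the first, and a first moment alone does not suffice.

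**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; J.4 [Social and Behavioral Sciences]

**General Terms:** Economics, Theory

**Keywords:** Empirical Mechanism Design, Multiple Equilibria, Law of the Iterated Logarithm

## 1. MOTIVATION

Consider a manufacturer who gains an amount $\beta$ by ordering components early, and a designer who can discourage this with a storage charge $\theta$. Early ordering stops once $\theta>\beta$, and the designer wants the smallest charge that works. The gain is known only through the average $\bar X_n$ of $n$ simulations of unit variance. In the empirical game the best charge lies just above $\bar X_n$, and it fails about half of the time, however large $n$ is. A safety margin slightly above
$$\rho_n=\sqrt{2\log\log n/n}$$
repairs this. The charge then deters from some round onward, and it exceeds $\beta$ by at most $(2+o(1))\rho_n$.

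This is a caricature of the supply-chain problem for which Vorobeychik, Kiekintveld, and Wellman [18] introduced empirical mechanism design. Their main theorem (Theorem 7 there) says that the empirically best parameter converges almost surely to the optimum. It assumes finitely many parameters, finitely many strategies, a unique equilibrium for every parameter, and welfare continuous at that equilibrium. They identify uniqueness as the weak point. Our example shows why it matters: optimization can lead the designer to exactly those games in which equilibria multiply. Later guarantees allow several equilibria by assuming approximate equilibrium play, and keep the parameter set finite [1].

We keep exact equilibria and ask for the analogue of the quantity $2\rho_n$ in a general problem. We answer this whenever the objective is bounded and semialgebraic in the parameter and in finitely many unknown means. The class allows continuous parameter sets, finite games with arbitrary payoffs, polynomial games with continuous strategies, and discontinuous welfare. The designer may care about the worst, the best, or the average equilibrium.

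Our main result, Theorem 5, reads an exponent $q$ and a constant $c(\beta)$ from a deterministic local quantity. When $q$ is finite, it gives a rule with
$$\limsup_{n\to\infty}\ \frac{\text{welfare loss in round }n}{\rho_n^{\,q}}\ \le\ c(\beta)\qquad\text{almost surely}$$
at every instance, including degenerate ones. This bound assumes a known nonsingular covariance and a moment above the second. The order $\rho_n^q$ needs only a finite, unknown variance. For Gaussian noise we prove the reverse inequality for every rule, at almost every instance of each manifold in a finite partition. It follows that consistent design is possible exactly when no exponent is zero.

## 2. PRELIMINARIES

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. A *semialgebraic family* is the collection of fibers of one semialgebraic set. All norms are Euclidean.

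**DEFINITION 1.** *A* patch *of dimension $m$ is a nonempty set $M=\psi(U)\subset\mathbb R^d$, where $U\subset\mathbb R^m$ is open and semialgebraic, $\psi$ is semialgebraic and $C^2$, and $\Pi\circ\psi$ is the identity for some coordinate projection $\Pi:\mathbb R^d\to\mathbb R^m$. Points are patches of dimension zero.*

We write $M(b,r)=\{x\in M:\|x-b\|\le r\}$. For $G\subset M$, we let $\mu(G)$ be the Lebesgue measure of $\Pi(G)$. "Almost every point of $M$" refers to $\mu$.

We use the following facts. The first four are standard [4, 9], and the fifth is due to Wongkew [20].

- **(S1)** First-order definitions, including suprema, infima, and limits, preserve semialgebraicity. The boundary of each member of a semialgebraic family lies in the zero set of a nonzero polynomial whose degree is bounded over the family. (Multiply those defining polynomials that do not vanish identically.) The finite members of a family have bounded cardinality.
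- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A nonempty semialgebraic set $F$ is a finite disjoint union of patches, each contained in or disjoint from each of finitely many given semialgebraic sets. Also $\dim(\overline F\setminus F)<\dim F$. On a patch of dimension $m\ge1$, a semialgebraic subset is null exactly when its dimension is below $m$, and a semialgebraic function is continuous on a relatively open set of full measure.
- **(S4)** A semialgebraic $g:(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies $g(r)\sim ar^t$ as $r\downarrow0$, with $a>0$ and $t$ rational. We call $t$ the *exponent* of $g$. In the first case the exponent is $\infty$, and we set $r^\infty=0$.
- **(S5)** In a ball of radius $r$ in $\mathbb R^m$, the points within distance $h$ of the zero set of a nonzero polynomial of degree at most $D$ have volume at most $C(m,D)\,hr^{m-1}$.

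Next, let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$ with mean $\beta$ and averages $\bar X_n$. The following hold almost surely.

- **(P1)** If $E\|X_1\|^p<\infty$ for some $p>1$, then $\|\bar X_n-\beta\|=o(1/\log n)$.
- **(P2)** If $\sigma^2=E\|X_1-\beta\|^2<\infty$, then $\limsup_n\|\bar X_n-\beta\|/\rho_n\le\sigma$.
- **(P3)** If the covariance is the identity and $E\|X_1\|^p<\infty$ for some $p>2$, then $\|\bar X_n-\beta\|\le\rho_n+n^{-1/2}$ for all large $n$.

The first two are the Marcinkiewicz–Zygmund and Hartman–Wintner laws, applied to each coordinate [11]. For the third, the centered sums can be coupled to a standard Brownian motion $B$ with error $o(\sqrt n)$ [12]. Kolmogorov's test [14] then gives $\|B(t)\|^2\le t(2\log\log t+(d+3)\log\log\log t)$ for all large $t$.

## 3. THE MODEL

The designer chooses $\theta\in\Theta$, after which the players play the induced game. Payoffs depend on an unknown *instance* $\beta\in\mathbb R^d$. Round $t$ of simulation returns $X_t$, and the rounds are i.i.d. with mean $\beta$.

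In Theorem 7 of [18], $\beta$ is the table of all expected payoffs, and a round samples every entry once. If payoffs instead follow a linear regression model, $\beta$ is the vector of coefficients. Then $X_t$ can be the least-squares estimate from a fixed finite set of simulations that identifies them.

**DEFINITION 2.** *A* semialgebraic design problem *consists of a nonempty semialgebraic set $\Theta$ and a semialgebraic objective $V:\mathbb R^d\times\Theta\to[0,1]$. Its* loss *is*
$$\ell(\beta,\theta)=V^*(\beta)-V(\beta,\theta),\qquad V^*(\beta)=\sup_{\theta\in\Theta}V(\beta,\theta).$$
*A* rule *chooses $\hat\theta_n$ as a measurable function of $X_1,\ldots,X_n$ and an independent random seed.*

We judge a rule by its loss because an optimal parameter need not exist, and because parameters close to an optimal one may perform badly. For finite $\Theta$, vanishing loss means that $\hat\theta_n$ is eventually optimal.

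To see which games are covered, let each player's strategy set $A_i$ be nonempty, compact, and semialgebraic. Let payoffs be polynomials of bounded degree in the strategy profile, with coefficients semialgebraic in $(\theta,\beta)$. Finite games are the case in which $A_i$ consists of unit vectors. As in [15], we represent a mixed strategy by the vector $s_i$ of its moments up to that degree. Let $\mathcal N(\theta;\beta)$ be the set of Nash equilibria $s$, and let $W(s,\theta;\beta)\in[0,1]$ be a semialgebraic welfare function.

**PROPOSITION 1.** *In this setting each of the following objectives is semialgebraic:*

1. *the infimum of $W$ over $\mathcal N(\theta;\beta)$;*
2. *the supremum of $W$ over $\mathcal N(\theta;\beta)$;*
3. *the average of $W$ over $\mathcal N(\theta;\beta)$ when this set is finite, and the infimum otherwise.*

*If the payoff coefficients are continuous in $\beta$ and $W$ is lower semicontinuous in $(s,\beta)$, then the first objective is lower semicontinuous in $\beta$ for each $\theta$.*

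All proofs are collected in the Appendix. With polynomial payoffs, the proposition covers the interval of strategies, the unbounded parameter set, and the threshold welfare used in the supply-chain analysis of [18]. Other solution concepts with a semialgebraic graph, such as perfect equilibrium in finite games [3], also give semialgebraic objectives.

Our sharp constants concern a known positive definite noise covariance $\Sigma$. Multiplying $\beta$ and $X_t$ by $\Sigma^{-1/2}$ preserves semialgebraicity, so we state them for the identity covariance.

## 4. EMPIRICAL DESIGN RULES

### 4.1 The Local Cost of Uncertainty

Suppose the designer knows that the instance lies on a patch $M$, within distance $r$ of a point $b$. The following quantity measures the cost of the remaining uncertainty.

**DEFINITION 3.** *For $b\in M$, $r>0$, and $h\ge0$, let*
$$\omega(b,r,h)=\inf_{\theta\in\Theta}\ \sup_{x\in M(b,r)}\ \inf_{y\in M(x,h)}\ell(y,\theta).$$
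*Let $q(b)$ be the exponent of $r\mapsto\omega(b,r,0)$. If $q(b)<\infty$, let*
$$c_\kappa(b)=\lim_{r\downarrow0}\frac{\omega(b,r,\kappa r)}{r^{q(b)}}\quad(\kappa\ge0),\qquad c(b)=\lim_{\kappa\downarrow0}c_\kappa(b).$$

The function $\omega$ is bounded, semialgebraic, and nonincreasing in $h$. Hence $q\ge0$, the limits exist, and $c=\sup_{\kappa>0}c_\kappa\le c_0<\infty$. On a patch of dimension zero, $q=\infty$.

The value $\omega(b,r,0)$ is the minimax loss over the ball. A positive $h$ forgives failures on sets too narrow to contain a ball of radius $h$. This distinction matters: $c$ can be smaller than $c_0$, and it is $c$ that gives the optimal constant.

### 4.2 Partitioning the Instances

To exploit this, we must keep the true instance out of the forgiven sets. We do so by choosing the center $b$ at random, which works if few centers are bad for any one instance.

**DEFINITION 4.** *A patch $M$ of dimension $m$ is* regular *if $q$ is constant on it and, when $q<\infty$, the following two conditions hold.*

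1. *$c(\beta)>0$ for all $\beta\in M$.*
2. *There is a semialgebraic map $\vartheta:M\times(0,1)\to\Theta$ such that, for every $\beta\in M$ and $\varepsilon>0$, the set*
$$D_\varepsilon(\beta,r)=\{b\in M(\beta,r):\ \ell(\beta,\vartheta(b,r))>(c(\beta)+\varepsilon)r^q\}$$
*has measure $O(r^{m+\alpha})$ as $r\downarrow0$, for some $\alpha=\alpha(\beta,\varepsilon)>0$.*

Two lemmas lead to the existence of enough regular patches. The first is a form of the piecewise uniform asymptotics of tame functions [10].

**LEMMA 2.** *Let $M$ be a patch of positive dimension and let $g:M\times(0,1)\to[0,\infty)$ be semialgebraic. The exponent of $g(b,\cdot)$ takes finitely many values as $b$ varies. For almost every $\beta\in M$, if $g(\beta,r)\sim ar^t$ with $a>0$, then $g(b,r)/r^t\to a$ as $(b,r)\to(\beta,0)$.*

**LEMMA 3.** *Let $M$ be a patch of dimension $m\ge1$.*

*(a) For each compact $K\subset M$ there is $C_1$ such that $\mu(M(b,r))\ge r^m/C_1$ for all sufficiently small $r$, uniformly in $b\in K$.*

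*(b) For each semialgebraic family of subsets of $M$ there is $C_2$ with the following property. If a member $G$ lies in some $M(b,r)$ and contains no set $M(x,h)$ with $x\in M$, then $\mu(G)\le C_2hr^{m-1}$.*

**THEOREM 4.** *For every semialgebraic design problem, $\mathbb R^d$ has a partition into regular patches $M_1,\ldots,M_J$ such that $M_1\cup\cdots\cup M_j$ is closed for every $j$. The partition can be chosen so that each of finitely many prescribed semialgebraic sets is a union of patches.*

We fix such a partition from now on. The prescribed sets might be, for example, the symmetric instances and the zero-sum instances.

### 4.3 Two Rules

Both rules begin by selecting $M=M_j$, where $j$ is the least index with $\operatorname{dist}(\bar X_n,M_j)\le1/\log n$. All choices below are made measurably, using (S2). If a step is undefined, the rule returns a fixed parameter.

The **hedged rule** takes a radius $r_n$. It returns a parameter that minimizes, to within $e^{-n}$,
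$$\sup\{\ell(y,\theta):\ y\in M,\ \|y-\bar X_n\|\le r_n\}.$$

The **sharp rule** draws $\xi$ uniformly from $[0,1]^d$, once. Let
$$R=\{e^{-\sqrt k}:k\ge1\},\qquad L_r=\frac{r}{|\log r|}\,(\Pi\xi+\mathbb Z^m).$$
In round $n$ it takes $r_n$ to be the smallest element of $R$ that is at least $\rho_n+3n^{-1/2}$. If $q=\infty$ on $M$, it runs the hedged rule with this radius. Otherwise it takes three steps.

1. Find a point $p_n$ of $\overline M$ nearest to $\bar X_n$.
2. Round $\Pi p_n$ to a nearest point $z_n$ of $L_{r_n}$.
3. Return $\vartheta(\psi(z_n),r_n)$.

## 5. CONVERGENCE RESULTS

### 5.1 The Exact Law

**THEOREM 5.** *Consider a semialgebraic design problem. Let $M$ be any patch of the partition, and let $q$ be its exponent.*

*(a) Suppose the noise has finite variance. Set $r_n=(1+\hat\sigma_n)\rho_n$, where $\hat\sigma_n^2=n^{-1}\sum_{t\le n}\|X_t-\bar X_n\|^2$. For every $\beta\in M$, the hedged rule satisfies*
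$$\ell(\beta,\hat\theta_n)=O(\rho_n^{\,q}+e^{-n})\quad\text{a.s.}$$
*If the noise has only a finite moment of some order above one, the same holds with $1/\log n$ in place of both $r_n$ and $\rho_n$.*

*(b) Suppose the noise has identity covariance and a finite moment of some order above two. If $q<\infty$, then for every $\beta\in M$ the sharp rule satisfies*
$$\limsup_{n\to\infty}\ \ell(\beta,\hat\theta_n)/\rho_n^{\,q}\ \le\ c(\beta)\quad\text{a.s.}$$
*If $q=\infty$, its loss is almost surely at most $e^{-n}$ for all large $n$.*

*(c) Suppose $X_t\sim N(\beta,I)$ and $q<\infty$. For every rule and almost every $\beta\in M$,*
$$\limsup_{n\to\infty}\ \ell(\beta,\hat\theta_n)/\rho_n^{\,q}\ \ge\ c(\beta)>0\quad\text{a.s.}$$

An exceptional set in (c) cannot be avoided, since a rule may ignore the data and optimize for one fixed instance. The set is null within $M$, so the bound also applies to degenerate families that have measure zero in $\mathbb R^d$. It holds for rules that are told $M$ in advance. It also holds for rules that adaptively choose which coordinates of each $X_t$ to observe.

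Let $q_*$ be the least exponent of a patch.

**COROLLARY 6.** *In a semialgebraic design problem the following hold.*

*(a) Let $X_t\sim N(\beta,I)$ and $\nu\in(0,\infty)$. Some rule has loss $O(\rho_n^\nu)$ almost surely at every instance if and only if $\nu\le q_*$. Some rule has loss tending to zero almost surely at every instance if and only if $q_*>0$.*

*(b) If $\Theta$ is finite, then $q_*=\infty$. Given a noise moment above the first, the hedged rule with radius $1/\log n$ almost surely returns an optimal parameter in all but finitely many rounds.*

*(c) If $V(\cdot,\theta)$ is lower semicontinuous for every $\theta$, then $q_*>0$.*

Part (a) shows that $q_*$ does not depend on the partition. Part (b) gives the conclusion of Theorem 7 of [18] without uniqueness or finite strategy sets, for all three objectives of Proposition 1. Part (c) also removes finiteness of $\Theta$ for the worst-case objective, under the continuity conditions of that proposition. With finite variance, the loss then vanishes at a polynomial rate at every instance.

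### 5.2 Examples

In these examples there is one player, $d=1$, and the noise is standard Gaussian. We write $s_j$ for the probability of action $j$. The objective is worst-case welfare unless stated otherwise.

**The storage charge.** Let $\Theta=(0,1]$ and fix an integer $k\ge1$. The two actions pay $0$ and $\beta-\theta^k$, and $W=(1-\theta/2)s_1$. Then $V=(1-\theta/2)\mathbf 1\{\theta^k>\beta\}$. On an open patch, for $0<\beta<1$ and small $r>h$,
$$\omega(\beta,r,h)=\tfrac12\left[(\beta+r-h)^{1/k}-(\beta-r+h)^{1/k}\right].$$
Hence $q=1$ and $c(\beta)=\beta^{1/k-1}/k$. For $k=1$ the loss of a deterring charge is half its excess over $\beta$, so the factor $2$ in Section 1 is optimal. Outside $[0,1]$ we have $q=\infty$. Since $q$ is constant on patches, $0$ and $1$ are patches by themselves. Our loss is therefore $O(\rho_n)$ at every instance.

Compare a rule that maximizes, to within $o(1)$, the worst welfare over the $\gamma_n$-equilibria of the empirical game, where $0\le\gamma_n\to0$. The choice $\gamma_n=0$ is the approach of [18]. At $\beta=0$, almost surely $\bar X_n\ge n^{-1/2}$ infinitely often. In those rounds every $\theta\le n^{-1/(2k)}$ has estimated welfare zero, while the estimate at $\theta=1$ tends to $1/2$. Such a rule therefore loses at least $\frac12n^{-1/(2k)}$ infinitely often, although each true game has a unique equilibrium.

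**Every nonnegative rational exponent occurs.** Let $\theta=(x,w)\in\mathbb R\times[0,1]$. The three actions pay $w$, $\beta-x$, and $x-\beta$. Let $W=(1-w^t)s_1$ for a rational $t>0$. The loss is $w^t$ if $|x-\beta|<w$ and is $1$ otherwise. On open patches $\omega=(r-h)^t$ for small $r>h$, so $q=t$ and $c=1$.

If we instead fix $w=0$ and use the best equilibrium, then $V=\mathbf 1\{x=\beta\}$ and $q=0$. The optimal parameter is easy to estimate here, yet no rule has vanishing loss at every instance.

**Narrow failures change the constant.** Let $\Theta=\mathbb R$. The three actions pay $\theta-\beta$, $\beta-\theta$, and $0$, and $W=(1-s_3)\max\{0,1-|\theta-\beta|\}$. The loss is $\min\{1,|\theta-\beta|\}$, except that it equals $1$ at $\theta=\beta$. On open patches and for small $r$, we have $\omega(\beta,r,0)=2r$, while $\omega(\beta,r,h)=r-h$ for $0<h<r$. Thus $c_0=2$ and $c=1$. Protecting every point of the confidence interval costs twice the optimal constant.

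### 5.3 The Additional Assumptions

Our hypotheses are stronger than those of [18] in two respects.

First, welfare is semialgebraic rather than continuous. Continuity alone gives no rate. In the second example, replace $w^t$ by any continuous increasing $f(w)$ with $f(0)=0$ and $f(1)=1$. Theorem 5(c) for $t=1$ shows that, at almost every $\beta$, any rule infinitely often has $|x-\beta|\ge w$ or $w\ge\rho_n/2$. Its loss in those rounds is at least $f(\rho_n/2)$, which can vanish arbitrarily slowly.

Second, we ask for more than a finite mean. Once uniqueness is dropped, a finite mean is not enough even for consistency. This is an instance of a phenomenon found by Dembo and Peres [7].

**PROPOSITION 7.** *There is a worst-case design problem with two parameters, one player, two actions, and affine welfare in which no rule satisfies $\Pr\{\hat\theta_n\text{ is optimal}\}\to1$ for every integrable law of $X_1$.*

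## 6. RELATED WORK

Convergence of empirical equilibria was studied further by Vorobeychik [17]. Tuyls et al. [16] and Areyan Viqueira et al. [2] gave finite-sample inclusions between true and empirical approximate equilibria. With a slowly vanishing tolerance, as in the set estimators of Chernozhukov, Hong, and Tamer [5], these inclusions already yield consistency for the worst or best equilibrium when parameters and strategies are finite and welfare is continuous. We claim no novelty for that case. Section 5.2 shows that the same approach can be far from the optimal rate when $\Theta$ is infinite.

The closest work on design is by Areyan Viqueira, Cousins, Mohammad, and Greenwald [1]. They learn approximately optimal parameters under approximate equilibrium play, with proofs for finite design spaces and a Bayesian optimization heuristic. Cousins et al. [6] show that the welfare of extreme equilibria falls outside the Lipschitz framework used for other properties of games. For linear programs, Voronin [19] estimates the optimal value at the parametric rate despite degeneracy. These papers do not determine the optimal almost-sure loss of an implemented decision, and we know of no earlier result that does so for the present class.

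Several of our tools have precedents. Semialgebraic methods for equilibria were developed by Blume and Zame [3], among others. Selecting a nearby degenerate stratum follows an idea of Kahan and Zeng in numerical analysis [21], and resembles Hodges' estimator. Deriving rates from a local modulus is in the spirit of Donoho and Liu [8]. Iterated-logarithm lower bounds for sequential procedures go back to Farrell [13]. Minimax choice over a confidence set and randomly shifted lattices are standard devices. Our contribution is the two-scale modulus of Definition 3 and the matching bounds that it yields.

## 7. CONCLUSION

For bounded semialgebraic objectives with finitely many unknown means, uniqueness of equilibrium can be replaced by an exact criterion. Under Gaussian noise, a local exponent decides whether consistent design is possible. The same modulus gives the best almost-sure rate and constant at almost every instance of each patch.

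The guarantees are asymptotic at each instance. The round from which they apply depends on $\beta$, and it can be very late near the boundary of a patch. The rules rely on quantifier elimination, and we make no claim of computational efficiency. The sharp constant refers to a fixed plan of simulations per round with known covariance. Optimizing that plan adaptively remains open.

## 8. REFERENCES

[1] E. Areyan Viqueira, C. Cousins, Y. Mohammad, and A. Greenwald. Empirical mechanism design: Designing mechanisms from data. In *35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115:1094–1104, 2020.

[2] E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald. Learning equilibria of simulation-based games. arXiv:1905.13379, 2019.

[3] L. E. Blume and W. R. Zame. The algebraic geometry of perfect and sequential equilibrium. *Econometrica*, 62:783–794, 1994.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

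[5] V. Chernozhukov, H. Hong, and E. Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75:1243–1284, 2007.

[6] C. Cousins, B. Mishra, E. Areyan Viqueira, and A. Greenwald. Learning properties in simulation-based games. In *International Conference on Autonomous Agents and Multiagent Systems*, 2023.

[7] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[8] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[11] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

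[12] U. Einmahl. Strong invariance principles for partial sums of independent random vectors. *Annals of Probability*, 15:1419–1440, 1987.

[13] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

[14] K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths*. Springer, 1965.

[15] N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Separable and low-rank continuous games. *International Journal of Game Theory*, 37:475–504, 2008.

[16] K. Tuyls et al. Bounds and dynamics for empirical game theoretic analysis. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

[17] Y. Vorobeychik. Probabilistic analysis of simulation-based games. *ACM Transactions on Modeling and Computer Simulation*, 20(3), 2010.

[18] Y. Vorobeychik, C. Kiekintveld, and M. P. Wellman. Empirical mechanism design: Methods, with application to a supply-chain scenario. In *Seventh ACM Conference on Electronic Commerce*, pages 306–315, 2006.

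[19] A. Voronin. The linear programming approach to partially identified models. arXiv:2503.14940, 2025.

[20] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

[21] Z. Zeng. Geometric modeling and regularization of algebraic problems. In *International Symposium on Symbolic and Algebraic Computation*, pages 458–465, 2020.

## APPENDIX

## A. PROOFS

### A.1 Proof of Proposition 1

The moment vectors of player $i$ form the convex hull of a polynomial image of $A_i$. By Carathéodory's theorem this set is compact and semialgebraic. Expected payoffs are continuous in $s$ and affine in each $s_i$, so equilibria exist by Kakutani's theorem. The statement $s\in\mathcal N(\theta;\beta)$ is first-order. Hence (S1) covers the infimum and the supremum. It also covers the average, because finite equilibrium sets have bounded cardinality.

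For the last assertion, let $\beta_j\to\beta$. Choose $s^j\in\mathcal N(\theta;\beta_j)$ with $W(s^j,\theta;\beta_j)\le V(\beta_j,\theta)+1/j$. Pass to a subsequence that realizes $\liminf_jV(\beta_j,\theta)$ and along which $s^j\to s$. Continuity of payoffs gives $s\in\mathcal N(\theta;\beta)$. Therefore
$$V(\beta,\theta)\le W(s,\theta;\beta)\le\liminf_jV(\beta_j,\theta).\qquad\square$$

### A.2 Proof of Lemma 2

The graph of $g(b,\cdot)$ has empty interior. By (S1) it lies in the zero set of a nonzero polynomial $Q_b(r,y)$ whose degree is bounded independently of $b$. If $g(b,r)\sim ar^t$ with $a>0$, the identity $Q_b(r,g(b,r))=0$ forces two distinct monomials $r^iy^j$ and $r^{i'}y^{j'}$ of $Q_b$ to have the same order. Thus $i+tj=i'+tj'$ with $j\ne j'$, which leaves finitely many values of $t$.

It follows that the set of $b$ with a given exponent is semialgebraic. By (S3), almost every point of $M$ is interior to one of these sets. Fix one with finite exponent $t$. On its interior the leading coefficient $a(b)$ is semialgebraic. For each rational $\varepsilon>0$, so is the positive function
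$$r_\varepsilon(b)=\sup\{r'\le1:\ |g(b,r)/r^t-a(b)|\le\varepsilon\text{ for all }0<r<r'\}.$$
At almost every $\beta$ these countably many functions are all continuous. For such $\beta$, every $(b,r)$ close enough to $(\beta,0)$ has $r<r_\varepsilon(b)$ and $|a(b)-a(\beta)|\le\varepsilon$. Hence $|g(b,r)/r^t-a(\beta)|\le2\varepsilon$. $\square$

### A.3 Proof of Lemma 3

(a) On a fixed neighborhood of $\Pi(K)$ the derivative of $\psi$ has norm at most some $\Lambda$. For small $r$, the set $\Pi(M(b,r))$ therefore contains the ball of radius $r/\Lambda$ about $\Pi b$.

(b) Let $z\in\Pi(G)$. The map $\Pi$ is 1-Lipschitz and injective on $M$. If the closed ball of radius $h$ about $z$ lay in $\Pi(G)$, we would have $M(\psi(z),h)\subset G$, which is excluded. So every point of $\Pi(G)$ is within $h$ of the boundary of $\Pi(G)$. Since $\Pi(G)$ lies in a ball of radius $r$, (S1) and (S5) give the bound. $\square$

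### A.4 Proof of Theorem 4

Replacing a patch by a relatively open semialgebraic subset does not change $q$ or $c$ at the remaining points. Nor does it change $D_\varepsilon(\beta,r)$ for small $r$. Regularity therefore passes to such subsets.

**Claim:** Every patch $M$ of dimension $m$ contains finitely many disjoint, relatively open regular patches whose union omits only a set of dimension below $m$.

A point is regular, so let $m\ge1$. By Lemma 2 and (S3), we may pass to the interiors of the level sets of $q$ and assume that $q$ is constant. If $q=\infty$ we are done. Suppose $q<\infty$, so that $c$ is semialgebraic.

*Step 1: $c>0$ almost everywhere.* Take $\beta$ at which Lemma 2 applies to $\omega(\cdot,\cdot,0)$. Let $\kappa>0$, let $r$ be small, and let $\tau>\omega(\beta,r,\kappa r)$. Choose $\theta$ with
$$\sup_{x\in M(\beta,r)}\ \inf_{y\in M(x,\kappa r)}\ell(y,\theta)<\tau.$$
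Split $M(\beta,r)$ into the set $G$ where $\ell(\cdot,\theta)\ge\tau$ and its complement $G'$. Both belong to semialgebraic families indexed by $(r,\theta,\tau)$.

By the choice of $\theta$, the set $G$ contains no $M(x,\kappa r)$. If $G'$ contained none either, Lemma 3 would give $r^m/C_1\le2C_2\kappa r^m$. Fix $\kappa<1/(2C_1C_2)$. Then $G'$ contains some $M(x,\kappa r)$, and so $\omega(x,\kappa r,0)\le\tau$. Letting $\tau$ decrease, we obtain
$$\omega(\beta,r,\kappa r)\ \ge\ \inf_{x\in M(\beta,r)}\omega(x,\kappa r,0)=(c_0(\beta)+o(1))(\kappa r)^q.$$
Thus $c(\beta)\ge c_\kappa(\beta)\ge\kappa^qc_0(\beta)>0$.

*Step 2: construction of $\vartheta$.* For $b\in M$ and $0<r<1$, define
$$\lambda(b,r)=r+\inf\{\kappa>0:\ \omega(b,r,\kappa r)<(c(b)+\kappa)r^q\}.$$
The set in braces is nonempty and closed upward, so it contains $\lambda(b,r)$. Since $c_\kappa(b)\le c(b)$, it contains any fixed $\kappa>0$ once $r$ is small. Hence $\lambda(b,r)\to0$ as $r\downarrow0$, for each $b$.

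Write $\lambda=\lambda(b,r)$. By (S2) there is a semialgebraic $\vartheta$ with
$$\sup_{x\in M(b,r)}\ \inf_{y\in M(x,\lambda r)}\ell(y,\vartheta(b,r))<(c(b)+\lambda)r^q.$$
Consequently the set
$$G(b,r)=\{x\in M(b,r):\ \ell(x,\vartheta(b,r))\ge(c(b)+\lambda)r^q\}$$
contains no $M(x,\lambda r)$. Lemma 3(b) gives
$$\mu(G(b,r))\le C_2\,\lambda(b,r)\,r^m.\tag{1}$$

*Step 3: exchanging centers and instances.* The exponent of $\lambda(b,\cdot)$ lies in $(0,1]$. By Lemma 2 and (S3), almost every point of $M$ has a compact neighborhood $K'$ on which $c$ is continuous and $\lambda(\cdot,r)\to0$ uniformly. Let $K$ be a compact neighborhood of that point in the interior of $K'$.

Fix $\varepsilon>0$. For small $r$, every $x\in K$ and $b\in M(x,r)$ satisfy $b\in K'$ and $|c(b)-c(x)|+\lambda(b,r)\le\varepsilon$. For these pairs, $b\in D_\varepsilon(x,r)$ implies $x\in G(b,r)$. Fubini's theorem and (1) give
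$$\int_K\mu(D_\varepsilon(x,r))\,d\mu(x)\le\int_{K'}\mu(G(b,r))\,d\mu(b)=o(r^m).$$
Countably many sets $K$ cover almost all of $M$, and $D_\varepsilon$ is monotone in $\varepsilon$. By Fatou's lemma, almost every $x\in M$ therefore satisfies
$$\liminf_{r\downarrow0}\ r^{-m}\mu(D_\varepsilon(x,r))=0\quad\text{for all }\varepsilon>0.\tag{2}$$

*Step 4: the exceptional set has lower dimension.* Define the semialgebraic function
$$\delta_\varepsilon(x,r)=\sup\{h\in(0,r]:\ M(b,h)\subset D_\varepsilon(x,r)\text{ for some }b\in M\},$$
with $\sup\emptyset=0$. For fixed $x$ and small $r$, Lemma 3(a) gives $\delta_\varepsilon(x,r)^m\le C_1\mu(D_\varepsilon(x,r))$. Thus (2) and (S4) imply
$$\delta_\varepsilon(x,r)/r\to0\text{ as }r\downarrow0,\quad\text{for all }\varepsilon>0.\tag{3}$$

At any $x$ satisfying (3), fact (S4) gives $\delta_\varepsilon(x,r)<r^{1+\alpha}$ for some $\alpha>0$ and all small $r$. Lemma 3(b) then gives $\mu(D_\varepsilon(x,r))=O(r^{m+\alpha})$.

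Condition (3) is first-order. The set of $x$ that satisfy both (3) and $c(x)>0$ is therefore semialgebraic, and it has full measure. Its relative interior is a regular patch, and by (S3) the complement has dimension below $m$. This proves the claim.

*Step 5: ordering the patches.* We show by induction on dimension that every closed semialgebraic $F$ has a partition of the required kind. The empty set needs no patches. Let $\dim F=m$. By (S3) and the claim, there are disjoint regular patches $P_1,\ldots,P_s\subset F$ of dimension $m$, compatible with the prescribed sets, such that $F\setminus\bigcup_iP_i$ has dimension below $m$. Let $F'$ be the closure of
$$\Big(F\setminus\bigcup_iP_i\Big)\cup\bigcup_i\big(\overline{P_i}\setminus P_i\big).$$
Then $F'\subset F$ and $\dim F'<m$. List first the patches given by induction for $F'$, and then $P_1\setminus F',\ldots,P_s\setminus F'$. Each new initial union equals $F'\cup\overline{P_1}\cup\cdots\cup\overline{P_i}$, which is closed. Taking $F=\mathbb R^d$ completes the proof. $\square$

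### A.5 Proof of Theorem 5(a) and (b)

Let $\beta\in M=M_j$. The union of the earlier patches is closed and omits $\beta$, so it misses a neighborhood of $\beta$. By (P1), almost surely both rules select $M$ in all large rounds.

(a) Under finite variance, $\hat\sigma_n\to\sigma$ almost surely. By (P2), or by (P1) in the second case, eventually $\|\bar X_n-\beta\|\le r_n$. The set over which the hedged rule takes its supremum then contains $\beta$ and lies in $M(\beta,2r_n)$. Hence
$$\ell(\beta,\hat\theta_n)\le\omega(\beta,2r_n,0)+e^{-n}.\tag{4}$$
The first term is $O(r_n^q)$, and it is eventually zero if $q=\infty$.

(b) Consecutive elements of $R$ have ratio tending to one, so $r_n/\rho_n\to1$. If $q=\infty$, the assertion follows from (P3) and (4). Suppose $q<\infty$, so that $m\ge1$.

We first show that $b_n=\psi(z_n)$ eventually lies in $M(\beta,r_n)$. We have $\|p_n-\beta\|\le2\|\bar X_n-\beta\|\to0$. Since $M$ is closed in the open set $\Pi^{-1}(U)$, eventually $p_n\in M$. The vector $\bar X_n-p_n$ is then orthogonal to the tangent space at $p_n$, and it has length $O(\rho_n)$. Because $\psi$ is $C^2$, the component of $\beta-p_n$ orthogonal to that space has length $O(\|\beta-p_n\|^2)$. Expanding the square gives
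$$\|\bar X_n-\beta\|^2\ge(1-O(\rho_n))\,\|p_n-\beta\|^2.$$
By (P3), eventually $\|p_n-\beta\|\le\rho_n+2n^{-1/2}$. Rounding moves $\Pi p_n$ by $O(r_n/|\log r_n|)=o(n^{-1/2})$, and $\psi$ is Lipschitz near $\Pi\beta$. So eventually $z_n\in U$ and
$$\|b_n-\beta\|\le\rho_n+3n^{-1/2}\le r_n.$$

Now fix a rational $\varepsilon>0$. Averaged over $\xi$, the number of points of $L_r$ in $\Pi(D_\varepsilon(\beta,r))$ equals
$$\Big(\frac{|\log r|}{r}\Big)^m\mu(D_\varepsilon(\beta,r))=O(r^\alpha|\log r|^m).$$
At $r=e^{-\sqrt k}$ this is $O(k^{m/2}e^{-\alpha\sqrt k})$, which is summable in $k$. By the Borel–Cantelli lemma, almost surely $L_r$ misses $\Pi(D_\varepsilon(\beta,r))$ for all small $r\in R$.

Thus eventually $b_n\in M(\beta,r_n)\setminus D_\varepsilon(\beta,r_n)$, which means that
$$\ell(\beta,\hat\theta_n)\le(c(\beta)+\varepsilon)\,r_n^q.$$
Divide by $\rho_n^q$ and let $\varepsilon\downarrow0$ through the rationals. $\square$

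### A.6 Proof of Theorem 5(c)

Since $q<\infty$, the patch has dimension $m\ge1$. Fix a rule. Call $O\subset M$ *basic* if it is the image under $\psi$ of an open ball with rational center and radius whose closure lies in $U$.

**Claim:** Let $a,\kappa,\tau>0$ with $a(1+\kappa)<1$. Let $O$ be basic, and suppose that for some $r_0>0$,
$$\omega(b,r,\kappa r)>\tau r^q\quad\text{for all }b\in O\text{ and }0<r<r_0.\tag{5}$$
Then for almost every $\beta\in O$, almost surely $\ell(\beta,\hat\theta_n)>\tau(a\rho_n)^q$ for infinitely many $n$.

The claim implies the theorem. Apply Lemma 2 to $\omega(b,r,\kappa r)$ for each rational $\kappa>0$. It shows that almost every $\beta$ with $c_\kappa(\beta)>\tau$ lies in a basic set satisfying (5). There are countably many basic sets and rational triples $(a,\kappa,\tau)$. Letting $\tau\uparrow c_\kappa(\beta)$ and $a\uparrow1/(1+\kappa)$, we find that for almost every $\beta$, almost surely,
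$$\limsup_n\ \ell(\beta,\hat\theta_n)/\rho_n^q\ge c_\kappa(\beta)(1+\kappa)^{-q}\quad\text{for all rational }\kappa>0.$$
Now let $\kappa\downarrow0$. Positivity of $c(\beta)$ is part of regularity.

To prove the claim, draw $\beta$ from $\mu$ restricted to $O$ and normalized. By Fubini's theorem, it suffices to prove the conclusion with probability one under the joint law of the instance, the data, and the seed.

Let $n_k=k!$, and let $\mathcal F_k$ be generated by the seed and $X_1,\ldots,X_{n_k}$. Put
$$Y_k=\bar X_{n_k},\qquad v_k=\rho_{n_k},\qquad h_k=\kappa av_k/3,\qquad\tau_k=\tau(av_k)^q.$$
Choose $\eta>0$ such that $\gamma=a(1+\kappa)+\eta<1$. Define two events.

- $A_k$: there is $b\in O$ with $\|Y_k-b\|\le\eta v_k$ and $M(b,v_k)\subset O$.
- $E_k$: every $y\in M$ with $\|y-Y_{k+1}\|\le h_k$ satisfies $\ell(y,\hat\theta_{n_k})>\tau_k$.

Both are given by semialgebraic conditions, so $A_k\in\mathcal F_k$ and $E_k\in\mathcal F_{k+1}$. Taking $b=\beta$ and using $\sqrt{n_k}\,v_k\to\infty$, we see that $\Pr(A_k)\to1$.

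*Step 1: a bad ball has posterior mass at least $1/k$.* Condition on $\mathcal F_k$ and suppose that $A_k$ holds, with witness $b$. For large $k$, condition (5) with $r=av_k$ gives $x\in M(b,av_k)$ such that
$$\ell(y,\hat\theta_{n_k})>\tau_k\quad\text{for all }y\in M(x,3h_k).\tag{6}$$
The set $M(x,h_k)$ lies in $O$, and all its points are within $\gamma v_k$ of $Y_k$.

The posterior density of $\beta$ on $O$ is proportional to $\exp(-n_k\|y-Y_k\|^2/2)$. Since $\Pi$ is 1-Lipschitz, the normalizing integral is at most $(2\pi/n_k)^{m/2}$. Also $n_kv_k^2/2=\log\log k!$. Lemma 3(a), applied to $\overline O$, gives
$$\Pr\{\beta\in M(x,h_k)\mid\mathcal F_k\}\ \ge\ \frac{(h_k\sqrt{n_k})^m}{C_1(2\pi)^{m/2}}\,(\log k!)^{-\gamma^2}\ \ge\ \frac1k.$$
The last inequality holds beyond a deterministic index, because $h_k\sqrt{n_k}\to\infty$, $\log k!\le k\log k$, and $\gamma<1$.

*Step 2: the next block of data reveals the error.* Condition also on a value $\beta\in M(x,h_k)$. Then $Y_{k+1}-\beta$ has mean $(Y_k-\beta)/(k+1)$ and total variance at most $d/n_{k+1}$. Its second moment is at most
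$$v_k^2/(k+1)^2+d/n_{k+1}=o(h_k^2).$$
So for large $k$, we have $\|Y_{k+1}-\beta\|\le h_k$ with conditional probability at least $1/2$. When this occurs, every $y$ within $h_k$ of $Y_{k+1}$ is within $3h_k$ of $x$, and (6) gives $E_k$. Hence, beyond a deterministic index,
$$\Pr(E_k\mid\mathcal F_k)\ge\mathbf 1_{A_k}/(2k).\tag{7}$$

*Step 3: errors recur.* Since $\Pr(A_k)\to1$, the expectation of $(\log K)^{-1}\sum_{k\le K}\mathbf 1_{A_k^c}/k$ tends to zero. By Fatou's lemma its lower limit is almost surely zero. Therefore $\sum_k\mathbf 1_{A_k}/k=\infty$ almost surely.

Lévy's conditional Borel–Cantelli lemma [11] states that events $E_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on the event $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$. By (7), they do so here with probability one.

Finally, (P2) gives $\|Y_{k+1}-\beta\|=O(v_{k+1})=o(h_k)$ almost surely. For large $k$ we may therefore take $y=\beta$ in $E_k$. This gives $\ell(\beta,\hat\theta_{n_k})>\tau_k$ infinitely often, and proves the claim. $\square$

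### A.7 Proof of Corollary 6

(a) Sufficiency in both statements follows from Theorem 5(a). For necessity we may assume $q_*<\infty$, and we apply Theorem 5(c) to a patch of exponent $q_*$.

For (b) and (c), recall that $q$ is constant on each patch and is infinite on points. It is enough to examine one point $\beta$ of each patch $M$ of positive dimension.

(b) By (S3), choose $\beta$ at which the finitely many functions $\mathbf 1\{\ell(\cdot,\theta)=0\}$ are locally constant on $M$. A parameter optimal at $\beta$ is then optimal throughout some $M(\beta,r)$, so $q=\infty$. At any instance, Theorem 5(a) now shows that the loss tends to zero. It takes finitely many values, so it is eventually zero.

(c) By (S3), choose $\beta$ at which the restriction of $V^*$ to $M$ is continuous. Each $\ell(\cdot,\theta)$ is then upper semicontinuous at $\beta$ along $M$. Thus $\lim_{r\downarrow0}\omega(\beta,r,0)\le\ell(\beta,\theta)$ for every $\theta$. The infimum of the right side over $\theta$ is zero, so $q>0$. $\square$

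### A.8 Proof of Proposition 7

Let $\Theta=\{0,1\}$, and let the two actions have mean payoffs $\beta$ and $0$. Set $W=1/2$ for $\theta=0$ and $W=s_1$ for $\theta=1$. The unique optimum is $1$ if $\beta>0$, and it is $0$ otherwise. Suppose a rule is consistent in probability for every integrable law.

The integrable laws of mean zero form a complete metric space under the distance $\int(1+|x|)\,d|P-P'|$. For each $n$, the map $P\mapsto\Pr_P\{\hat\theta_n=0\}$ is continuous in total variation. Hence the sets
$$\mathcal C_N=\{P:\ \Pr\nolimits_P\{\hat\theta_n=0\}\ge1/2\text{ for all }n\ge N\}$$
are closed, and by consistency they cover the space. By Baire's theorem, some $\mathcal C_N$ contains a ball about some law $P$.

For $t\ge1$ and $0<\varepsilon<1/2$, let
$$P_t=(1-\varepsilon-\varepsilon/t)P+\varepsilon\delta_1+(\varepsilon/t)\delta_{-t},$$
where $\delta_x$ is the point mass at $x$. This law has mean zero, and its distance from $P$ is $O(\varepsilon)$ uniformly in $t$. Fix $\varepsilon$ so small that every $P_t$ lies in $\mathcal C_N$.

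As $t\to\infty$, the laws $P_t$ converge in total variation to $Q=(1-\varepsilon)P+\varepsilon\delta_1$. Therefore $\Pr_Q\{\hat\theta_n=0\}\ge1/2$ for all $n\ge N$. But $Q$ has mean $\varepsilon>0$, which contradicts consistency. $\square$
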